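# Sharp Sampling Thresholds for Completion and Corruption Recovery of Random Fixed-Rank Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-rank matrix with missing and corrupted entries can be recovered by constraining the rank and the number of corruptions directly, or by relaxing these to the nuclear norm and the $\ell_1$ norm. Wang, Lee, Cheong and Toh found experimentally that the direct model succeeds on a much larger range of problems. We determine the size of this advantage for exact recovery in a random model.

The matrix is $n\times n$, with fixed rank and uniformly random singular vectors. About $cn\log n$ random entries are observed, a fraction $\tau\in(0,1)$ of them carry independent errors with a symmetric density, and there is no dense noise. We give a formula for the sharp threshold in $c$ of the convex program. Below it, every choice of the regularization weight fails. This threshold is at least $(2+\sqrt2)/(1-\tau)$ and is asymptotic to $5\pi/(1-\tau)^2$ as $\tau\to1$. For the global minimizer of the direct model, given the true number of corruptions, the threshold is $1/(1-\tau)$. We also find how it moves when that number is overestimated by a multiple of $\log n$.

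## 1 Introduction

In structure from motion, photometric stereo and recommendation, a low-rank matrix must be inferred from a few entries, some of which are grossly wrong. Let $\widehat W$ hold the observations and let $\Omega$ be their index set. The PARSuMi method of Wang et al. (2015) is built on the model

$$
\min_{W,E}\ \tfrac12\|\mathcal P_\Omega(W+E-\widehat W)\|_F^2\quad\text{s.t.}\quad \operatorname{rank}(W)\le r,\quad \|E\|_0\le N_0 . \tag{1}
$$

We omit a Tikhonov term and a bound on $\|E\|_F$, both of which they make negligible in their experiments. The convex competitor is

$$
\min_W\ \|W\|_*+\lambda\|\mathcal P_\Omega(\widehat W-W)\|_1 . \tag{2}
$$

Wang et al. compare the two through empirical phase diagrams in the proportions of missing and corrupted entries. They attribute the weaker performance of (2) partly to its "Robin Hood" tendency to shrink large components. We ask how large the difference really is.

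> For a given corruption rate, how many entries does each model need for exact recovery, and how much of the gap can be closed by tuning $\lambda$?

We answer this to leading order, including the constant, for the noiseless, fixed-rank random model of Section 3.1. Even with the best $\lambda$, the relaxation needs at least

$$
\max\Big\{2+\sqrt2,\ \frac{5\pi\tau}{1-\tau}\Big\}
$$

times as many entries as (1) with the correct $N_0$. The second expression is asymptotically exact as $\tau\to1$. The advantage of (1) does depend on the budget: a surplus of order $\log n$ in $N_0$ already changes its threshold.

Section 2 reviews earlier work, and Section 3 states the results. Sections 4 and 5 analyze (2) and (1) respectively. Two supporting proofs are in the Appendix.

## 2 A survey of results

### 2.1 Recovery by convex relaxation

Candès and Recht (2009) analyzed matrix completion through dual certificates, and Gross (2011) introduced the golfing scheme for building them. Chandrasekaran et al. (2011) and Candès et al. (2011) treated corruptions. Ganesh et al. (2010) allowed any corruption rate below one when the signs are random and all entries are observed. Li (2013) and Chen et al. (2013) combined corruptions with sparse sampling. For uncorrupted data, Hariri (2026) and Yan et al. (2026) recently reached the optimal order in terms of the incoherence parameter $\mu$.

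| Source | Model | Corruption rate | Number of entries | Sharp constant |
|---|---|---|---|---|
| Li (2013) | convex | small constant | $O(\mu rn\log^2n)$ | No |
| Chen et al. (2013) | convex | $\tau<1$, random signs | $O(\mu rn\,\mathrm{polylog}(n)/(1-\tau)^2)$ | No |
| Hariri (2026), Yan et al. (2026) | convex | none | $O(\mu rn\log n)$ | No |
| Garamvölgyi et al. (2025) | generic, fixed rank | none | $n\log n$ | Yes |
| Theorem 1 | (2), random model | $0<\tau<1$ | $c_{\rm cvx}(\tau)\,n\log n$ | Yes |
| Theorem 2 | (1), random model, exact budget | $0<\tau<1$ | $n\log n/(1-\tau)$ | Yes |

*Table 1. Sampling requirements for exact recovery. The definition of $\mu$ varies between sources.*

The first three results apply to all incoherent matrices, so they are more general than ours. However, uniformly random singular vectors of fixed rank have $\mu$ of order at least $\log n$. In our setting these bounds therefore require order $n\log^2n$ entries or more, even without corruptions. Precise phase transitions have been studied for Gaussian measurements at rank proportional to $n$ (Donoho et al. 2013), which is a different regime.

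### 2.2 Recovery under a rank constraint

Garamvölgyi et al. (2025) show that $(1+o(1))n\log n$ uncorrupted random entries determine a generic matrix of fixed rank. In Theorem 2 the uncorrupted entries must also be identified, and they may be a small minority.

### 2.3 Spectra of sparse random matrices

At logarithmic degree, a single heavy row can create an outlying eigenvalue (Alt et al. 2021; Tikhomirov and Youssef 2021). We borrow test vectors on trees and the Ihara–Bass argument from this literature, and we use a nonbacktracking estimate of Benaych-Georges et al. (2020).

The new steps are to show that these outliers decide whether a certificate exists, and to build an exact certificate whenever they are absent. For the latter we alternate a golfing step with a repair of the worst rows, reusing the same samples throughout.

## 3 The two thresholds

### 3.1 The random model

Fix $r\ge1$, $\tau\in(0,1)$ and $c>0$, and put $d=c\log n$ and $p=d/n$. Let $M$ be a random $n\times n$ matrix of rank $r$ whose law is invariant under left and right multiplication by orthogonal matrices. A product of two independent standard Gaussian factors is an example.

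Independently of $M$ and of the other entries, each entry belongs to the clean set $\Omega_0$ with probability $p_0=(1-\tau)p$, belongs to the corrupted set $\Omega_1$ with probability $\tau p$, and is otherwise missing. We observe $\widehat W_{ij}=M_{ij}$ on $\Omega_0$ and $\widehat W_{ij}=M_{ij}+e_{ij}$ on $\Omega_1$. The errors $e_{ij}$ are independent of everything else and of each other, with a common symmetric density. Write $s_{ij}=\operatorname{sign}(e_{ij})$ and $\Omega=\Omega_0\cup\Omega_1$.

"With high probability" (w.h.p.) refers to $n\to\infty$. We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for Euclidean length. Constants never depend on $n$.

### 3.2 The convex program

Write $\lambda=\gamma/\sqrt d$. For $0<\gamma\le1/(2\sqrt\tau)$, $t,\nu\ge0$ and $g\sim N(0,1)$, define

$$
\kappa=\frac{1+\sqrt{1-4\tau\gamma^2}}2,\qquad \varphi_\nu(x)=\max_{|y|\le\gamma}\,(xy-\nu y^2),
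$$

$$
\Psi(t,\nu)=1+\kappa\nu-\frac{t^2}2-(1-\tau)\,\mathbb E\,e^{-\varphi_\nu(tg)}-\tau e^{\gamma^2(\nu+t^2/2)},
$$

$$
\mathcal I(\tau,\gamma)=\min_{t,\nu\ge0,\ t+\nu=1}\ \max_{s\ge0}\ \Psi(st,s\nu). \tag{3}
$$

For $\nu>0$, $\varphi_\nu$ is a Huber function. Set $\mathcal I(\tau,\gamma)=0$ for all other $\gamma\in[0,\infty]$.

The function $\Psi$ is continuous and tends to $-\infty$ at infinity, locally uniformly in $\gamma$. The maximum in (3) can therefore be restricted to a bounded interval $[0,s_0]$. Since $\kappa-\tau\gamma^2=\kappa^2$, the derivative in $s$ at zero is

$$
\kappa^2\nu+(1-\tau)\,\mathbb E\varphi_\nu(tg)>0. \tag{4}
$$

Hence $\mathcal I(\tau,\cdot)$ is positive and continuous on $(0,1/(2\sqrt\tau)]$.

**Theorem 1.** *Consider the model of Section 3.1, and let $c_{\rm cvx}(\tau)=1/\sup_\gamma\mathcal I(\tau,\gamma)$.*

*(a) If $4\tau\gamma^2<1$ and $c\,\mathcal I(\tau,\gamma)>1$, then w.h.p. $M$ is the unique minimizer of (2) with $\lambda=\gamma/\sqrt d$.*

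*(b) Suppose $c\,\mathcal I(\tau,\cdot)<1$ on a closed set $\mathcal K\subset[0,\infty]$. Then w.h.p. there is no $\gamma\in\mathcal K\cap(0,\infty)$ for which $M$ minimizes (2) with $\lambda=\gamma/\sqrt d$.*

*(c) If $c>c_{\rm cvx}(\tau)$, some fixed $\gamma$ gives unique recovery w.h.p. If $c<c_{\rm cvx}(\tau)$, then w.h.p. $M$ minimizes (2) for no $\lambda>0$.*

Part (c) follows from (a), (b) and continuity. Its lower bound covers weights chosen after seeing the data, or even $M$. Part (b) also shows that the familiar weight $\lambda=(np)^{-1/2}$ fails for every $c$ once $\tau>1/4$.

### 3.3 The rank and cardinality constrained model

For $\beta>0$, let $b_\beta$ be the unique root $b>\beta$ of

$$
b-\beta+\beta\log(\beta/b)=1,
$$

and let $b_0=1$.

**Theorem 2.** *In the model of Section 3.1, fix $\beta\ge0$ and take $N_0=|\Omega_1|+\lfloor\beta\log n\rfloor$. If $(1-\tau)c>b_\beta$, then w.h.p. every global minimizer of (1) has $W=M$. If $(1-\tau)c<b_\beta$, then w.h.p. some global minimizer has $W\ne M$.*

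Wang et al. expect a surplus in $N_0$ to be harmless and use 120% of the true count. For exact recovery of every row from noiseless data, Theorem 2 shows that the tolerable surplus is only $O(\log n)$ at this sampling level.

### 3.4 The size of the gap

**Corollary 3.** *For every $\tau\in(0,1)$,*

$$
c_{\rm cvx}(\tau)\ge\max\Big\{\frac{2+\sqrt2}{1-\tau},\ \frac{5\pi\tau}{(1-\tau)^2}\Big\}.
$$

*As $\tau\to1$, we have $(1-\tau)^2c_{\rm cvx}(\tau)\to5\pi$, and $\gamma=1/2$ attains this limit.*

The proof is a calculation with (3) and is given in the Appendix.

## 4 Analysis of the convex program

The corrupted entries fix part of the dual certificate. That part leaves each row and column a squared length of at most $\kappa$. We show that recovery is decided by whether every row and column can meet its own linear constraint within this allowance.

### 4.1 Certificates and the observation graph

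Let $M=U\Sigma V^T$ be a compact singular value decomposition, and put $P=I-UU^T$ and $P'=I-VV^T$. A *certificate* is a matrix $Y$ supported on $\Omega$ such that

$$
YV=U,\quad Y^TU=V,\quad \|Y\|\le1,\quad Y_{ij}=\lambda s_{ij}\ \text{on }\Omega_1,\quad |Y_{ij}|\le\lambda\ \text{on }\Omega_0 .
$$

By the subgradient optimality condition, $M$ minimizes (2) if and only if a certificate exists. Given one, the objective at $M+X$ exceeds that at $M$ by at least

$$
(1-\|PYP'\|)\,\|PXP'\|_*+\sum_{\Omega_0}(\lambda-|Y_{ij}|)\,|X_{ij}|. \tag{5}
$$

These conditions involve $M$ only through $UV^T$. By invariance we may take $U=Z_1(Z_1^TZ_1)^{-1/2}$ and $V=Z_2(Z_2^TZ_2)^{-1/2}$, where $Z_1,Z_2$ are independent standard Gaussian $n\times r$ matrices. Put $A=\sqrt n\,U$ and $B=\sqrt n\,V$.

View $\Omega$ as a bipartite graph on the $2n$ rows and columns. We write $w\sim v$, $w\sim_0v$ and $w\sim_1v$ for adjacency in $\Omega$, $\Omega_0$ and $\Omega_1$. Each vertex $v$ has a row $z_v$ of $Z_1$ or $Z_2$, and a corresponding row $u_v$ of $A$ or $B$. In terms of the symmetric matrix $H=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$, the two linear constraints become

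$$
\sum_{w\sim v}H_{vw}u_w=u_v\qquad\text{for every }v. \tag{6}
$$

Call $v$ *$\delta$-exceptional* if at least one of the following holds:

$$
|z_v|>\delta\sqrt d,\qquad \Big|\sum_{w\sim_1v}s_{vw}z_w\Big|>\delta d,\qquad |\deg_{\Omega_1}(v)-\tau d|>\delta\tau d. \tag{7}
$$

**Proposition 4.** *Let $N$ be the indicator matrix of $\Omega_0$. There is $C_0$ such that the following hold w.h.p.*

*(a) For all $v$, we have $|z_v|^2\le C_0d$, $\sum_{w\sim v}(1+|z_w|^2)\le C_0d$ and $|u_v-z_v|\le n^{-1/4}$. Also $\sum_ve^{|z_v|}\le C_0n$.*

*(b) $\|N-p_0\mathbf 1\mathbf 1^T\|\le C_0\sqrt d$. Hence every vertex set $S$ spans at most $p|S|^2+C_0\sqrt d\,|S|$ clean edges.*

*Moreover, for fixed $\delta>0$ and $\ell$ there is $K$ such that w.h.p.:*

*(c) Every ball of radius $\ell$ in $\Omega$ contains at most one cycle and at most $K$ $\delta$-exceptional vertices.*

The proof is in the Appendix. We work on these events from now on.

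### 4.2 A test for a single row

For $\theta\in\mathbb R^r$ and $\nu\ge0$, define

$$
X_v(\theta,\nu)=\min_y\Big\{\theta\cdot\Big(\sqrt d\,z_v-\sum_{w\sim v}y_wz_w\Big)+\nu\Big(\sum_{w\sim v}y_w^2-\kappa d\Big)\Big\}, \tag{8}
$$

where $y_w=\gamma s_{vw}$ on corrupted edges and $|y_w|\le\gamma$ on clean edges. Minimizing coordinatewise gives

$$
X_v=\sqrt d\,\theta\cdot z_v-\kappa\nu d-\sum_{w\sim_0v}\varphi_\nu(\theta\cdot z_w)-\sum_{w\sim_1v}(\gamma s_{vw}\,\theta\cdot z_w-\gamma^2\nu). \tag{9}
$$

**Proposition 5.** *Let $0<\gamma\le1/(2\sqrt\tau)$ and $\mathcal I=\mathcal I(\tau,\gamma)$.*

*(a) If $c\mathcal I>1$, there is $\varepsilon>0$ such that w.h.p. $X_v(\theta,\nu)\le-\varepsilon d$ for all $v$ and all $|\theta|+\nu=1$.*

*(b) If $c\mathcal I<1$, there are $\varepsilon>0$ and $(\theta,\nu)$ with $|\theta|+\nu=1$ such that w.h.p. $X_v(\theta,\nu)>\varepsilon d$ for some $v$.*

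*Proof.* Put $t=|\theta|$ and

$$
h_s(z)=(1-\tau)e^{-s\varphi_\nu(\theta\cdot z)}+\tau e^{s\gamma^2\nu}\cosh(s\gamma\,\theta\cdot z)-1 .
$$

For a row $v$, formula (9) gives

$$
\mathbb E\big[e^{sX_v}\mid Z_2\big]=e^{d(s^2t^2/2-s\kappa\nu)}\prod_{\text{columns }w}\big(1+p\,h_s(z_w)\big). \tag{10}
$$

Let $\Lambda(s)=s^2t^2/2-s\kappa\nu+\mathbb Eh_s(z_w)$. This function is finite and differentiable on $\mathbb R$, and equals $-\Psi(st,s\nu)$ for $s\ge0$.

(a) Averaging (10) gives $\mathbb Ee^{sX_v}\le e^{d\Lambda(s)}$, and the same holds for columns. With the maximizing $s\le s_0$ from (3),

$$
\Pr\big(X_v(\theta,\nu)>-2\varepsilon d\big)\le e^{-d(\mathcal I-2\varepsilon s_0)}=o(1/n)
$$

for small $\varepsilon$. By Proposition 4(a), every $X_v/d$ is Lipschitz in $(\theta,\nu)$ with a common constant. A union bound over the vertices and a fixed, sufficiently fine net proves (a).

(b) Choose $(t,\nu)$ attaining the minimum in (3). Realize the rows of $Z_2$, for all $n$, as initial segments of one i.i.d. sequence. We have $|\log(1+ph_s)-ph_s|\le p^2h_s^2$. By the strong law, $d^{-1}$ times the logarithm of (10) converges almost surely to $\Lambda(s)$ for all rational $s$, and then for all $s$ by convexity.

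The Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6) gives a large deviation principle whenever this limit is finite and differentiable everywhere. Thus

$$
\Pr(X_v>\varepsilon d\mid Z_2)\ge e^{-d(\Lambda^*(2\varepsilon)+o(1))},
$$

where $\Lambda^*$ is the Legendre transform of $\Lambda$. By (4), $\Lambda'(0)<0$, and $\Lambda$ grows superlinearly at $+\infty$. So $\Lambda^*$ is finite near zero, hence continuous there, and $\Lambda^*(0)=\mathcal I$.

For small $\varepsilon$, the conditional probability is therefore at least $n^{-1+a}$ for some $a>0$. The $n$ rows are independent given $Z_2$, which proves (b). ∎

### 4.3 The lower bound

*Proof of Theorem 1(b).* By compactness, it suffices to show that each $\gamma_0\in\mathcal K$ has a neighborhood in which, w.h.p., no $\gamma$ admits a certificate.

*A bound on row lengths.* Fix $\delta$ and $\ell$. Let $H$ come from a certificate for any $\gamma$, and let $v$ be any vertex. From the ball of radius $\ell$ about $v$, delete the exceptional vertices other than $v$. If the ball has a cycle, also delete one of its vertices other than $v$. At most $K+1$ vertices are deleted, and the rest induce a forest.

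Root the component of $v$ at $v$ and truncate it at depth $\ell$. Every nonroot vertex of depth less than $\ell$ has at least $(1-2\delta)\tau d$ children along corrupted edges. Let $m_v=\sum H_{vw}^2$, summed over the surviving neighbors of $v$.

For $\zeta>1/2$, define a vector $x$ supported on this tree by $x_v=1$ and $x_w=H_{w'w}x_{w'}/\zeta$, where $w'$ is the parent of $w$. Then $x^THx=2\zeta\sum_{w\ne v}x_w^2$. Since $\|H\|\le1$, we get $(2\zeta-1)\sum_{w\ne v}x_w^2\le1$. Summing level by level yields

$$
(2\zeta-1)\,m_v\sum_{l=0}^{\ell-1}\frac{\sigma^{2l}}{\zeta^{2l+2}}\le1\qquad\text{whenever }\sigma^2\le(1-2\delta)\tau\gamma^2. \tag{11}
$$

The event used here does not depend on $\gamma$.

*Case $\gamma_0=0$.* By (6) and Proposition 4(a), every $v$ has $|u_v|\le2\gamma C_0\sqrt d$. But w.h.p. some $v$ has $|u_v|\ge\sqrt{\log n}=\sqrt{d/c}$. This excludes all sufficiently small $\gamma$.

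*Case $\gamma_0>1/(2\sqrt\tau)$.* Choose $\gamma_1<\gamma_0$ and $\delta$ so that $\sigma^2:=(1-2\delta)\tau\gamma_1^2>1/4$. A fixed vertex $v$ is w.h.p. not exceptional, and then $m_v\ge\sigma^2$ for all $\gamma\ge\gamma_1$. With $\zeta=\sigma$, inequality (11) gives $(2\sigma-1)\ell\le1$. This is false for a large fixed $\ell$.

*Case $0<\gamma_0\le1/(2\sqrt\tau)$.* Define $\kappa$ and $X_v$ using $\gamma_0$, and take $\varepsilon,\theta,\nu$ from Proposition 5(b). Choose $\sigma^2$ slightly below $\tau\gamma_0^2$, so that

$$
\zeta:=\tfrac12\big(1+\sqrt{1-4\sigma^2}\big)<\kappa+\varepsilon/4 .
$$

For small $\delta$, inequality (11) applies to all $\gamma$ near $\gamma_0$. As $\ell\to\infty$, its sum tends to $1/(\zeta^2-\sigma^2)=1/(\zeta(2\zeta-1))$. A large fixed $\ell$ therefore gives

$$
\sum_wH_{vw}^2\le m_v+(K+1)\gamma^2/d\le\kappa+\varepsilon/2\qquad\text{for every }v .
$$

The vector $y_w=(\gamma_0/\gamma)\sqrt d\,H_{vw}$ is admissible in (8). By (6) and Proposition 4(a),

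$$
X_v(\theta,\nu)\le\big(\varepsilon/2+C|\gamma-\gamma_0|+o(1)\big)d\qquad\text{for every }v.
$$

For $\gamma$ close to $\gamma_0$, this contradicts Proposition 5(b). ∎

### 4.4 An approximate certificate

For the rest of Section 4, assume $4\tau\gamma^2<1$ and $c\mathcal I>1$. Fix a small $\varepsilon$ as in Proposition 5(a).

**Proposition 6.** *There are $\gamma'<\gamma$ and $\xi<1$ with the following property. For each sufficiently small $\delta>0$, w.h.p. there is $Y^0$ supported on $\Omega$ such that:*

1. *$Y^0_{ij}=\lambda s_{ij}$ on $\Omega_1$, and $|Y^0_{ij}|\le\gamma'/\sqrt d$ on $\Omega_0$;*
2. *all rows of $A-Y^0B$ and $B-(Y^0)^TA$ have length at most $(2+\gamma)\delta\sqrt d$;*
3. *$\|Y^0\|\le\xi$.*

*Proof.* Put $\kappa'=\kappa-\varepsilon/2$ and $\gamma'=\gamma-\varepsilon/(2C_0)$. In (8), replace $\kappa$ by $\kappa'$ and the bound on clean edges by $\gamma'$. For $|\theta|+\nu=1$, this raises $X_v$ by at most $\varepsilon d$, as one sees by clipping $y$. So the modified $X_v$ is nonpositive for all $\theta$ and all $\nu\ge0$.

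By convex separation, each $v$ then has an admissible $y$, bounded by $\gamma'$ on clean edges, with

$$
\sum_{w\sim v}y_wz_w=\sqrt d\,z_v,\qquad \sum_{w\sim v}y_w^2\le\kappa'd. \tag{12}
$$

Let $\mathcal B$ be the set of $\delta$-exceptional vertices and $\mathcal G$ its complement. Define the symmetric form $H$ of $Y^0$ as follows. It equals $\lambda s_{vw}$ on corrupted edges. On a clean edge from $v\in\mathcal B$ to $w\in\mathcal G$, it equals $y_w/\sqrt d$, with $y$ chosen for $v$ in (12). All other entries are zero. Property 1 holds.

Each vertex has at most $K$ exceptional neighbors, and each single term $H_{vw}z_w$ or $y_wz_w/\sqrt d$ is $O(1)$. Hence the error in (6) is $O(1)$ on $\mathcal B$, by (12). On $\mathcal G$ it is at most $(1+\gamma)\delta\sqrt d+O(1)$, by (7). This proves property 2.

Put $\sigma^2=(1+\delta)\tau\gamma^2$. Since $\kappa'<\kappa$, we can fix $\xi<1$ such that, for all small $\delta$,

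$$
\xi>2\sigma,\qquad \frac{2\kappa'}{\xi+\sqrt{\xi^2-4\sigma^2}}<\xi . \tag{13}
$$

The spectrum of $H$ is symmetric about zero, so it remains to prove $\xi I-H\succ0$.

*The block on $\mathcal G$.* The nonbacktracking matrix of a symmetric matrix $T$ has entries $T_{kl}1_{j=k}1_{i\ne l}$, indexed by ordered pairs $(i,j)$ and $(k,l)$. We use the following theorem of Benaych-Georges et al. (2020). Suppose $T$ is $m\times m$ with independent centered upper triangular entries, and

$$
\textstyle\sum_j\mathbb ET_{ij}^2\le1,\qquad \mathbb ET_{ij}^2\le k_0/m,\qquad |T_{ij}|\le1/q,\qquad 1\le q\le m^{1/10}k_0^{-1/9},
$$

where $k_0\ge1$. Then its nonbacktracking spectral radius exceeds $1+a$ with probability at most $Cm^{3-c'q\log(1+a)}$, for universal $C,c'>0$.

Let $S$ be the signed adjacency matrix of $\Omega_1$ and $D_1$ its diagonal degree matrix. Apply the theorem to $S/\sqrt{\tau d}$, with $k_0=2$ and $q=\sqrt{\tau d}$. It shows that w.h.p. the nonbacktracking spectral radius of $S$ is less than $t_0=\sqrt{(1+\delta)\tau d}$.

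Suppose $t>1$ and $((t^2-1)I+D_1-tS)x=0$ with $x\ne0$. Then $(v,w)\mapsto tx_w-S_{vw}x_v$ is a nonzero nonbacktracking eigenvector on the directed edges, with eigenvalue $t$. So $(t^2-1)I+D_1-tS$ is nonsingular for all $t\ge t_0$. It is positive definite for large $t$, hence also at $t_0$. Since $D_1\preceq t_0^2I$ on $\mathcal G$, and the graph is bipartite, we obtain $\|H_{\mathcal{GG}}\|\le2\lambda t_0=2\sigma$.

*The exceptional vertices.* Put $T_k=H_{\mathcal{BG}}H_{\mathcal{GG}}^kH_{\mathcal{GB}}$, and let $\mathrm{Cat}_j$ be the Catalan numbers. We claim that, for fixed $j$,

$$
\|T_{2j}\|\le\kappa'\,\mathrm{Cat}_j\,\sigma^{2j}+o(1),\qquad \|T_{2j+1}\|=o(1). \tag{14}
$$

By Proposition 4(c), $T_k$ has $O(1)$ nonzero entries per row, so it suffices to estimate entries. The $(v,v')$ entry is a sum over walks of length $k+2$ with interior in $\mathcal G$. Each walk has weight at most $\lambda^{k+2}$ in absolute value.

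In the ball of radius $k+2$ about $v$, mark the edges of the cycle, if there is one, and of all simple paths from $v$ to $v'$. There are $O(1)$ marked edges, and a walk from $v$ to $v'$ uses every unmarked edge an even number of times. A walk that uses a marked edge thus has at most $(k+1)/2$ distinct unmarked edges. A step along a new unmarked edge has $O(d)$ choices, and any other step has $O(1)$. There are therefore $O(d^{(k+1)/2})$ such walks, contributing $O(d^{-1/2})$ in total.

The remaining walks have $v=v'$ and $k=2j$, lie on a tree, and leave and return to $v$ along the same edge. Summing over that edge contributes at most $\kappa'$. The middle of the walk has one of $\mathrm{Cat}_j$ patterns of outward and inward steps. Summing over each outward step and its return contributes at most $\sigma^2$. This proves (14).

We also have $\|T_k\|\le\|T_0\|(2\sigma)^k$ for all $k$, which controls the tail of the series below. Hence

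$$
\|H_{\mathcal{BG}}(\xi I-H_{\mathcal{GG}})^{-1}H_{\mathcal{GB}}\|\le\sum_{k\ge0}\frac{\|T_k\|}{\xi^{k+1}}\le\frac{2\kappa'}{\xi+\sqrt{\xi^2-4\sigma^2}}+o(1).
$$

Finally, $\|H_{\mathcal{BB}}\|\le K\lambda=o(1)$. By (13), the Schur complement of the $\mathcal G$ block in $\xi I-H$ is positive definite. ∎

### 4.5 Making the constraints exact

For a constant $L$, put $\bar u_v=u_v1_{\{|u_v|\le L\}}$, and let $\bar A,\bar B$ have these rows. Let $Q,Q'$ project onto the orthogonal complements of their column spaces.

Proposition 4(a) gives $\sum_v|u_v|^4=O(n)$. So $\|A-\bar A\|_F$ and $\|B-\bar B\|_F$ are at most $C_1\sqrt n/L$, with $C_1$ independent of $L$. For large $L$ it follows that

$$
\bar A^T\bar A,\ \bar B^T\bar B\succeq\tfrac n2I,\qquad \|P-Q\|,\ \|P'-Q'\|\le C_1/L. \tag{15}
$$

Adding the bounds on $X_v(\theta,0)$ and $X_v(-\theta,0)$ gives $\sum_{w\sim_0v}|\theta\cdot z_w|\ge\varepsilon d/\gamma$ for every unit vector $\theta$. Replacing $z_w$ by $\bar u_w$ loses at most $2C_0d/L+o(1)$. For large $L$, Cauchy–Schwarz then gives $\eta>0$ with

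$$
\sum_{w\sim_0v}\bar u_w\bar u_w^T\succeq\eta d\,I\qquad\text{for every }v. \tag{16}
$$

**Proposition 7.** *For each sufficiently large $L$ there is $C_L$ such that w.h.p. the following holds. Let $R,R'\in\mathbb R^{n\times r}$ have rows of length at most $\rho$ and satisfy $A^TR=R'^TB$. Then some $\Delta$ supported on $\Omega_0$ satisfies*

$$
\Delta B=R,\quad \Delta^TA=R',\quad \max_{i,j}|\Delta_{ij}|\le\frac{C_L\rho}d,\quad \|Q\Delta Q'\|\le\frac{C_L\rho}{\sqrt d}.
$$

*Proof.* Constants in this proof may depend on $L$. Scale so that $\rho=1$. For any $\Delta$, the residual $(R-\Delta B,\ R'-\Delta^TA)$ satisfies the same compatibility condition. It therefore suffices to meet the two norm bounds while reducing every residual row to length at most $1/2$. We can then iterate and sum a geometric series. The argument is deterministic given Proposition 4, (15) and (16).

*Step 1: a golfing step.* The pseudoinverses satisfy $\bar A^+A=\bar B^+B=I$. Hence

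$$
D=\big(R-(\bar A^+)^TA^TR\big)\bar B^++(\bar A^+)^TR'^T
$$

satisfies $DB=R$, $D^TA=R'$ and $QDQ'=0$. By (15), we can write $D=n^{-1}\sum_{k\le2r}f_kg_k^T$, where all entries of $f_k$ and $g_k$ are $O(1)$.

Let $\Delta_1=p_0^{-1}N\circ D$, an entrywise product. Its entries are $O(1/d)$, and Proposition 4(b) gives

$$
\|\Delta_1-D\|=\frac1{np_0}\Big\|\sum_k\operatorname{diag}(f_k)(N-p_0\mathbf 1\mathbf 1^T)\operatorname{diag}(g_k)\Big\|=O(d^{-1/2}).
$$

So the squared lengths of the new residual rows sum to $O(n/d)$. Each length is at most a constant $C_2$, by Proposition 4(a). The set $S_0$ of vertices whose residual exceeds $1/4$ has size $O(n/d)$.

*Step 2: repairing the worst rows.* By Proposition 4(b), every set of $k\le2|S_0|$ vertices spans $O(k\sqrt d)$ clean edges. Starting from $S_0$, repeatedly add a vertex with more than $d^{3/4}$ clean neighbors in the current set. The edge bound forces this process to stop at a set $S_1$ with $|S_1|\le2|S_0|$.

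The same bound lets us order $S_1$ so that each vertex has at most $d^{3/4}$ earlier clean neighbors. To do so, repeatedly remove a vertex of minimum degree and place it last.

Process $S_1$ in this order. At $v$, let $\rho_v$ be the current residual. Use all clean neighbors $w$ except those already processed, and set

$$
G_v=\sum_w\bar u_w\bar u_w^T,\qquad (\Delta_2)_{vw}=\bar u_w^TG_v^{-1}\rho_v .
$$

By (16), $G_v\succeq(\eta d/2)I$. These entries cancel the residual at $v$, and later steps do not change it.

As long as all residuals are at most $C_2+1$, the new entries are $O(1/d)$. Each vertex is affected by at most $d^{3/4}$ processed neighbors. By Cauchy–Schwarz and Proposition 4(a), their total effect is

$$
O(d^{-1})\,(d^{3/4}\cdot 2C_0d)^{1/2}=O(d^{-1/8}).
$$

The bound $C_2+1$ therefore persists, and all final residuals are at most $1/4+o(1)$.

The matrix $\Delta_2$ has entries $O(1/d)$ and is supported on clean edges meeting $S_1$. Entrywise domination and Proposition 4(b) give

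$$
\|\Delta_2\|\le O(d^{-1})\big(C_0\sqrt d+p\sqrt{n|S_1|}\big)=O(d^{-1/2}).
$$

Thus $\Delta_1+\Delta_2$ achieves the required halving. ∎

### 4.6 The upper bound

*Proof of Theorem 1(a).* Take $Y^0$ from Proposition 6. Its residuals $R=A-Y^0B$ and $R'=B-(Y^0)^TA$ are compatible, since $A^TA=B^TB$. Let $\Delta$ come from Proposition 7, and put $Y=Y^0+\Delta$. Then $YV=U$ and $Y^TU=V$.

Both $\|\Delta V\|$ and $\|\Delta^TU\|$ are at most 2, so $\|\Delta\|\le\|P\Delta P'\|+4$. By (15),

$$
\|P\Delta P'\|\le C_L(2+\gamma)\delta+\frac{2C_1}L\big(\|P\Delta P'\|+4\big).
$$

The constants $\xi$ and $\gamma'$ depend on neither $L$ nor $\delta$. Choosing first $L$ large and then $\delta$ small gives $\|PYP'\|<1$ and $|Y_{ij}|<\lambda$ on $\Omega_0$. Hence $Y$ is a certificate. By (5), any minimizer $M+X$ has $PXP'=0$ and $X=0$ on $\Omega_0$.

Apply Proposition 7 to $(XB,X^TA)$, obtaining $\Delta'$. Then $\Delta'-X=P(\Delta'-X)P'$, which is orthogonal to $X$. Therefore $\|X\|_F^2=\langle X,\Delta'\rangle=0$. ∎

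## 5 Analysis of the rank and cardinality constrained model

*Proof of Theorem 2.* The optimal value of (1) is zero. The optimal $W$ are the matrices of rank at most $r$ that disagree with at most $N_0$ observations.

Put $b=(1-\tau)c$. For $0\le x\le b$, the binomial lower tail is

$$
\Pr\big(\deg_{\Omega_0}(v)\le x\log n\big)=n^{-(b-x+x\log(x/b))+o(1)}. \tag{17}
$$

If $b<b_\beta$, independence of the rows gives w.h.p. a row with at most $\beta\log n$ clean entries. Setting that row of $M$ to zero produces another minimizer.

Now suppose $b>b_\beta$. By (17), there is $\eta>0$ such that w.h.p. all clean degrees are at least $\beta\log n+\eta d$. Suppose $W\ne M$ is optimal. Let it fit $k_1$ corrupted observations and miss $k_0$ clean ones, so that

$$
k_0\le k_1+\beta\log n. \tag{18}
$$

We will use one fact twice. Condition on $M,\Omega_0,\Omega_1$, and fix a family of matrices parameterized polynomially by $k$ real numbers. Almost surely, none of its members fits more than $k$ corrupted observations, because its projection on any $k+1$ entries has measure zero. In particular $k_1\le2rn$, and so $k_0\le3rn$.

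*Step 1: $W$ agrees with $M$ on most entries.* Fix a small $\alpha>0$. Generate $\Omega_0$ as the distinct values among a Poisson number $m$ of independent uniform positions. Then w.h.p. $m=(1+o(1))(1-\tau)nd$, with fewer than $n$ repetitions.

Any $m$ quadratic polynomials in $2rn$ variables have at most $\binom{2m+2rn}{2rn}$ zero patterns (Rónyai et al. 2001). So the supports of $W-M$, over all $W$ of rank at most $r$, cut out at most $\Pi=e^{O(n\log d)}$ subsets of any $m$ positions.

The Vapnik–Chervonenkis inequality (Devroye et al. 1996, Theorem 12.5) bounds the probability that some support has empirical and true densities differing by more than $\alpha/2$ by $8\Pi e^{-m\alpha^2/128}=o(1)$. A support of size at least $\alpha n^2$ would therefore force $k_0\ge\alpha m/2-n>3rn$. Hence $\|W-M\|_0<\alpha n^2$.

*Step 2: no row or column can differ.* Write $M=FG^T$ with $F,G\in\mathbb R^{n\times r}$. Almost surely, any $r$ rows of $F$ are linearly independent, and likewise for $G$.

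Choose $r$ rows and $r$ columns uniformly at random. If $\alpha\le1/(4r^2)$, then with positive probability $W-M$ vanishes on their intersection and has at most $8r\alpha n$ nonzero entries on their union. Fix such a choice. The common $r\times r$ block is invertible, so we can write $W=F'G'^T$ with $F'=F$ and $G'=G$ on the chosen indices.

Let $S$ be the set of vertices at which the factor rows differ. Each of them produces a nonzero entry on the chosen rows or columns, so $1\le|S|\le8r\alpha n$. The dimension count above, applied to each possible $S$, gives $k_1\le r|S|$.

For a row $i\in S$ and a column $j\notin S$, we have $(W-M)_{ij}=(F'_i-F_i)\cdot G_j$. This vanishes for at most $r-1$ such columns. The same holds with rows and columns exchanged. By Proposition 4(b),

$$
k_0\ge|S|\big(\beta\log n+\eta d-r-16r\alpha d-2C_0\sqrt d\big)\ge|S|\big(\beta\log n+\eta d/2\big)
$$

for small $\alpha$ and large $n$. This contradicts (18). ∎

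## 6 Conclusion

In the random model of Section 3.1, the two phase boundaries for exact recovery are $c=1/(1-\tau)$ for the direct model with the true budget and $c=c_{\rm cvx}(\tau)$ for the best-tuned relaxation. No choice of weight closes the gap, and the ratio diverges as the corruption rate approaches one. This supports the preference of Wang et al. for the direct model, while showing that exact recovery with it needs an accurate corruption budget.

Theorem 2 concerns global minimizers and does not show that PARSuMi finds them. Theorem 1(b) rules out exact recovery by (2), but its solution may still be a useful initialization. The natural next question is whether PARSuMi, started from that solution, succeeds between the two thresholds. We have also not treated dense noise, growing rank or structured sampling.

## Appendix: Proofs

*Proof of Proposition 4.* (a) The first two bounds follow from $\mathbb Ee^{|z_v|^2/4}<\infty$, Chernoff's inequality and a union bound. The third holds because $Z_i^TZ_i/n=I+O(n^{-1/3})$ w.h.p. The last is the law of large numbers.

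(b) Consider a random graph on $m$ vertices with independent edges of probability at most $d'/m$, where $d'\ge c'\log m$ for a fixed $c'>0$. Its centered adjacency matrix has norm $O(\sqrt{d'})$ w.h.p. (Lei and Rinaldo 2015, Theorem 5.2, following Feige and Ofek 2005). Apply this to $\Omega_0$, and test on indicator vectors to get the edge count.

(c) Two cycles in one ball give a connected subgraph with $O(\ell)$ vertices and more edges than vertices. The expected number of these is $d^{O(\ell)}/n=o(1)$.

Suppose a ball contains $2k$ exceptional vertices. Then either $k$ of them satisfy the first condition in (7), or $k$ of them each satisfy one of the other two. These $k$ vertices lie on a tree with at most $k\ell$ edges. The expected number of such trees with $k$ marked vertices is $O(nd^{k\ell})$.

The first condition is independent of the graph and independent across vertices. It has probability at most $e^{-ad}$ for some $a=a(\delta)>0$.

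For the other two, condition on vectors $z_v$ satisfying $\max_v|z_v|^2\le C_0d$ and $\sum_ve^{|z_v|}\le C_0n$. Edges between vertices of the tree change either statistic by $O(\sqrt d)$. The edges leaving the tree must therefore produce at least half of the required deviation. These edge sets are disjoint for different marked vertices, and are independent of the tree edges.

For $|t|\le1$ we have $\cosh(tx)-1\le t^2e^{|x|}$. So each coordinate of the signed sum has moment generating function at most $e^{C_0dt^2}$. The degree is binomial. Chernoff's inequality again gives a bound $e^{-ad}$ per marked vertex, with $a>0$ independent of $k$.

The total probability is $O(nd^{k\ell}e^{-akd})$, which tends to zero if $akc>1$. Take $K=2k$. ∎

*Proof of Corollary 3.* Put $q=1-\tau$. On the ray $\nu=0$ we have $\varphi_0(x)=\gamma|x|$, and so

$$
\Psi(t,0)\le q\gamma t\sqrt{2/\pi}-\frac{(1+\tau\gamma^2)t^2}2\le\frac{q^2\gamma^2}{\pi(1+\tau\gamma^2)}\le\frac{q^2}{5\pi\tau}.
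$$

This gives $c_{\rm cvx}\ge5\pi\tau/q^2$.

Next take the ray $\nu=at$ with $2a^2=2^{-5/2}q$, and put $x=t/(2a)$. Using $\kappa\le1$ and $\varphi_\nu(y)\le y^2/(4\nu)$,

$$
\Psi(t,at)\le2a^2x(1-x)+q\big(1-(1+x)^{-1/2}\big).
$$

The right side is concave in $x$ and stationary at $x=1$, where it equals $q(1-2^{-1/2})$. This gives $c_{\rm cvx}\ge(2+\sqrt2)/q$.

Finally, take $\gamma=1/2$, so that $\kappa\ge1/2$. On each ray choose the point with $t+\nu=4q/(5\sqrt{2\pi})$. Since $\max\{0,\,|y|/2-\nu/4\}\le\varphi_\nu(y)\le|y|/2$, expanding the exponentials gives

$$
\Psi(t,\nu)\ge\frac\nu4+\frac{qt}{\sqrt{2\pi}}-\frac{5t^2}8-O(\nu^2+q^3)=\frac{q^2}{5\pi}+\frac\nu4-O(\nu^2+q^3),
$$

uniformly over the rays. Since $\nu=O(q)$, we obtain $\mathcal I(\tau,1/2)\ge q^2/(5\pi)-O(q^3)$. Together with the first bound, this proves the limit. ∎

## References

- Alt J, Ducatez R, Knowles A (2021) Extremal eigenvalues of critical Erdős–Rényi graphs. *Ann Probab* 49.
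- Benaych-Georges F, Bordenave C, Knowles A (2020) Spectral radii of sparse random matrices. *Ann Inst H Poincaré Probab Stat* 56.
- Candès EJ, Li X, Ma Y, Wright J (2011) Robust principal component analysis? *J ACM* 58.
- Candès EJ, Recht B (2009) Exact matrix completion via convex optimization. *Found Comput Math* 9.
- Chandrasekaran V, Sanghavi S, Parrilo PA, Willsky AS (2011) Rank-sparsity incoherence for matrix decomposition. *SIAM J Optim* 21.
- Chen Y, Jalali A, Sanghavi S, Caramanis C (2013) Low-rank matrix recovery from errors and erasures. *IEEE Trans Inf Theory* 59.
- Dembo A, Zeitouni O (1998) *Large Deviations Techniques and Applications*, 2nd edn. Springer.
- Devroye L, Györfi L, Lugosi G (1996) *A Probabilistic Theory of Pattern Recognition*. Springer.
- Donoho DL, Gavish M, Montanari A (2013) The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising. arXiv:1302.2331.
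- Feige U, Ofek E (2005) Spectral techniques applied to sparse random graphs. *Random Struct Algorithms* 27.
- Ganesh A, Wright J, Li X, Candès EJ, Ma Y (2010) Dense error correction for low-rank matrices via principal component pursuit. *Proc IEEE ISIT*.
- Garamvölgyi D, Jackson B, Jordán T, Villányi S (2025) Sufficient conditions for bipartite rigidity, symmetric completability and hyperconnectivity of graphs. arXiv:2511.00298.
- Gross D (2011) Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans Inf Theory* 57.
- Hariri E (2026) Optimal matrix completion. arXiv:2611.40571.
- Lei J, Rinaldo A (2015) Consistency of spectral clustering in stochastic block models. *Ann Stat* 43.
- Li X (2013) Compressed sensing and matrix completion with constant proportion of corruptions. *Constr Approx* 37.
- Rónyai L, Babai L, Ganapathy MK (2001) On the number of zero-patterns of a sequence of polynomials. *J Amer Math Soc* 14.
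- Tikhomirov K, Youssef P (2021) Outliers in spectrum of sparse Wigner matrices. *Random Struct Algorithms* 58.
- Wang YX, Lee CM, Cheong LF, Toh KC (2015) Practical matrix completion and corruption recovery using proximal alternating robust subspace minimization. *Int J Comput Vis* 111. arXiv:1309.1539.
- Yan H, Cao Y, Tong Y, Zhang Q, Lu C, Hu X, Zhou B (2026) Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.
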